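# A Complete Pruning Rule for Learning Bayesian Networks using BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact score-based learning of Bayesian networks starts from a list of candidate parent sets for every variable. Under the Bayesian Information Criterion (BIC), the usual pruning rules discard a parent set only when one of its subsets scores at least as well. We ask whether anything else can be discarded by a rule that reads some columns of the data and must be right whatever the others contain. For large samples, and apart from nearly duplicated columns, the answer is no if the rule reads only the child and its parents. If it may read more, there is a new rule, which can shorten a fully pruned list from superpolynomial to linear size. We prove that this rule is complete on up to $N^{1/5}$ binary columns with $N$ rows: any parent set that it keeps is used by every optimal network once suitable columns are appended to the data.

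## 1 Introduction

A Bayesian network [1] describes a joint distribution by a directed acyclic graph (DAG) on the variables and one conditional probability table per node. Finding the graph that maximizes a score such as BIC [2] is NP-hard [3]. Exact methods therefore proceed in two stages. They list candidate parent sets for each variable, and then select one set per variable so as to form a DAG. Pruning rules keep the lists short without sacrificing optimality.

De Campos, Scanagatta, Corani and Zaffalon [4] strengthened the rules for BIC by using the entropies of the parents, and conjectured that further bounds are unlikely outside special situations. Their rules, like the earlier ones, certify that a parent set is no better than one of its subsets. This leaves a more basic question, which seems not to have been asked. Is that the only reason for which a parent set can be discarded without seeing the rest of the data?

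We answer it in three parts. Here $N$ is the number of rows.

1. There is another reason. A parent set can be discarded if a small network of other variables, which we call a *detour*, replaces it cheaply enough (Theorem 1). This holds for every data set.
2. A rule that reads only the child and its parents cannot go beyond comparison with subsets, however much it computes (Corollary 1).
3. A rule that reads up to $N^{1/5}$ binary columns cannot go beyond detours (Theorem 3). With polynomially many columns, the same holds up to $O(\log N)$ in the score per variable of the detour (Theorem 2).

The last two statements are for large $N$ and bounded numbers of states, and they exclude columns that nearly duplicate one another. They rest on a construction that leaves the given data untouched and appends columns so that a prescribed parent set appears in every optimal network.

Section 2 fixes the notation and makes the question precise. Section 3 reviews the known rules, and Section 4 gives the new one. Section 5 proves that there are no others. Section 6 works out two examples, and Section 7 concludes.

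## 2 Structure learning with BIC

We are given a complete data set with $N\ge 2$ rows on a set $\mathcal X$ of $n\geq 2$ categorical variables, also called columns. Variable $V$ has $r_V\ge2$ states. For a set $P$ we write $r_P=\prod_{V\in P}r_V$, with $r_\varnothing=1$. Entropy $\mathrm H$ and mutual information $\mathrm I$ are empirical and use natural logarithms, since another base only rescales the score.

Put $\lambda=\frac12\ln N$. The *cost* of giving $V$ the parents $P$ is

$$c(V|P)=-\mathrm{BIC}(V|P)=N\,\mathrm H(V|P)+\lambda(r_V-1)\,r_P .$$

The second term is the penalty. The cost of a DAG is the sum of the costs of its nodes, and a DAG of least cost is *optimal*.

A parent set $\Pi$ of $X$ is *dominated* if $c(X|\Pi')\le c(X|\Pi)$ for some $\Pi'\subsetneq\Pi$. The list of undominated parent sets is denoted by $L_X$.

An *extension* of the data set is obtained by appending finitely many categorical columns, possibly none, to the same $N$ rows. We call $\Pi$ **dispensable** for $X$ if every extension has an optimal DAG in which the parent set of $X$ is not $\Pi$. Otherwise $\Pi$ is **indispensable**.

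To see why this is the relevant notion, let $\mathcal X$ be the columns that a rule has read. The actual data set is some extension of them. If the rule discards an indispensable set, then on one such data set it loses all optimal networks.

## 3 Known pruning rules

The basic rule compares a parent set with its subsets.

**Lemma 1** (see [5] and Theorem 1 in [6]). *Every dominated parent set is dispensable.*

*Proof.* Removing arcs creates no cycle. So, in any extension, an optimal DAG with the fewest arcs uses no dominated set. ∎

Other rules detect domination without computing the score of the set concerned.

**Lemma 2** (Theorem 1 in [4]). *Let $Y\notin\Pi\cup\{X\}$ and suppose that*

$$N\min\{\mathrm H(X|\Pi),\mathrm H(Y|\Pi)\}\le\lambda(r_X-1)(r_Y-1)r_\Pi .$$

*Then $\Pi\cup\{Y\}$ and all its supersets are dominated.*

The bounds of Tian [7] and of de Campos and Ji [6] also certify domination. Liao et al. [8] relax such rules in order to keep near-optimal networks. Correia, Cussens and de Campos [9], who treat the BDeu score, define the first stage as the computation of $L_X$. None of these rules removes a member of $L_X$.

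Members of $L_X$ can be eliminated during the second stage. Examples are the dominance and cost-based constraints of van Beek and Hoffmann [10], which include exchange arguments on variable orders, and the reduction rules of Ganian and Korchemna [11]. These methods work on a fully specified instance, whereas we ask for conclusions that hold in every extension.

## 4 A novel pruning rule

A **detour** for $(X,\Pi)$ consists of:

- distinct *helpers* $Z_1,\dots,Z_t\in\mathcal X\setminus(\Pi\cup\{X\})$, where $t\ge0$;
- a set $P_j\subseteq\Pi\cup\{Z_1,\dots,Z_{j-1}\}$ for each helper $Z_j$;
- a final set $\Pi'\subseteq\Pi\cup\{Z_1,\dots,Z_t\}$ with $\Pi'\neq\Pi$.

Given a *refund* $\rho(Z)$ for each variable, the **price** of the detour is

$$c(X|\Pi')+\sum_{j=1}^t\bigl(c(Z_j|P_j)-\rho(Z_j)\bigr).$$

The refund stands for a cost that the helper has to pay in any network.

A *copy* of a binary column is a binary column equal to it or to its complement. Call $Z\in\mathcal X$ *regular* if it is binary, both its values occur at least $\sqrt N$ times, and no other variable of $\mathcal X$ is a copy of it. The *standard refund* is $3\lambda$ for a regular variable and $\lambda(r_Z-1)$ for any other.

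**Lemma 3.** *Let $Z$ be regular, and let $P$ be a set of columns of an extension that contains no copy of $Z$. Then $c(Z|P)\ge3\lambda$.*

*Proof.* If $r_P\ge3$, the penalty suffices. Otherwise group the rows by the value of $P$. A group of $s$ rows in which $Z$ takes both values, one of them $k$ times, contributes at least $\ln\binom sk\ge\ln s$ to $N\,\mathrm H(Z|P)$. For $P=\varnothing$ this gives $c(Z|P)\ge\ln N+\lambda=3\lambda$.

Now let $P$ be one binary column. It is not a copy of $Z$, so $Z$ takes both values in some group. If this happens in both groups, one has at least $N/2\ge\sqrt N$ rows. If it happens in only one, that group contains all occurrences of some value of $Z$, so it has at least $\sqrt N$ rows. In either case $c(Z|P)\ge\ln\sqrt N+2\lambda=3\lambda$. ∎

**Theorem 1.** *If some detour for $(X,\Pi)$ has price at most $c(X|\Pi)$ with the standard refunds, then $\Pi$ is dispensable. If the price is strictly smaller, then $\Pi$ is not the parent set of $X$ in any optimal DAG of any extension.*

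*Proof.* Take a DAG on an extension in which $X$ has parent set $\Pi$, and fix a topological order. Replace each regular helper, throughout the detour, by its earliest copy in that order, which may be itself. The helpers remain distinct and outside $\Pi\cup\{X\}$, and no cost changes.

Every helper now pays at least its refund in the DAG, and every term $c(Z_j|P_j)-\rho(Z_j)$ is nonnegative. For regular helpers both facts follow from Lemma 3. For the others they follow from the penalty.

Move the helpers that come after $X$ to the position just before $X$, in the order of the detour, and give each moved $Z_j$ the parents $P_j$. Give $X$ the parents $\Pi'$. Every node is still preceded by its parents, so the result is a DAG. The change in cost is at most

$$c(X|\Pi')-c(X|\Pi)+\sum_{Z_j\text{ moved}}\bigl(c(Z_j|P_j)-\rho(Z_j)\bigr),$$

which is at most the price minus $c(X|\Pi)$. Both claims follow. ∎

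Detours without helpers give Lemma 1. All sets discarded by Lemma 1 or by the strict form of Theorem 1 may be removed together, because an optimal DAG with the fewest arcs uses none of them. Checking all detours with one helper takes at most $n2^{|\Pi|+1}$ score evaluations.

The idea behind the rule is that a helper may summarize several parents and so shrink the table of $X$. This resembles parent divorcing [12], except that the intermediate variable is already in the data. Nearly deterministic relations have also been used for heuristic screening [13].

## 5 Limits of pruning

We now show that a parent set with no cheap detour can be forced into every optimal network. Each variable other than $X$ will be computed by a circuit of new columns, which a network can follow cheaply in only one direction. The circuits for variables outside $\Pi$ will also need $X$ as an input.

Gadgets that control the optimal graph are familiar from hardness proofs [3]. There the whole distribution can be designed, while here the given columns and the sample size are fixed. Our circuit adapts the idea of a stopping set from coding theory [14].

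Fix integers $a\ge2$ and $D\ge1$. Throughout the section, the original variables have at most $a$ states, $n\le N^{D/5}$, and $N$ is sufficiently large in terms of $a$ and $D$. Implied constants depend only on $a$ and $D$.

### 5.1 The circuit

Choose a prime $q$ with $N^{1/4}\le q\le2N^{1/4}$. Let $m=q-3$ and $\gamma_j=j+1\in\mathbb F_q$ for $0\le j\le m$. The circuit has $3m+2$ *points* with values in $\mathbb F_q$: inputs $S_0,\dots,S_m$, gates $A_1,\dots,A_m$ and $B_0,\dots,B_{m-1}$, and an output $U$. With the abbreviations $A_0=S_0$ and $B_m=\gamma_mS_m$, and a shift $\xi\in\mathbb F_q$, they satisfy

$$
\begin{aligned}
A_j&=A_{j-1}+S_j+\xi &&(1\le j\le m),\\
B_j&=B_{j+1}+\gamma_jS_j+\xi &&(0\le j<m),\\
U&=A_m+B_0 .
\end{aligned}
$$

The three points of an equation form a *line*. The $2m$ lines that avoid $U$ are *inner*. Two lines share at most one point. The output lies on one line, and every other point lies on exactly two.

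Linear independence and spanning always refer to the points as linear forms in the inputs, with $\xi=0$.

**Lemma 4.**

(a) *If a set of at most three points other than $U$ spans $U$, then it contains one of the three spanning sets $\{A_m,B_0\}$, $\{A_{m-1},S_m,B_0\}$ and $\{A_m,S_0,B_1\}$.*

(b) *A set of at most three points is linearly independent unless it is a line.*

*Proof.* We use only that $m\ge16$ and that the $\gamma_j$ are distinct and nonzero. Rescaling $S_j$ by $\gamma_j$ and reversing the indices exchanges the roles of the $A$'s and the $B$'s, so we may argue by symmetry.

(a) Write $U=\sum\alpha_iA_i+\sum\beta_iB_i+\sum\sigma_iS_i$ with at most three nonzero coefficients. Comparing coefficients of $S_j$ gives

$$1+\gamma_j=y_j+\gamma_jz_j+\sigma_j,\qquad y_j=\sum_{i\ge j}\alpha_i,\quad z_j=\sum_{i\le j}\beta_i .$$

The pair $(y_j,z_j)$ changes at most three times, so it is constant on a run of five indices. Two of these have $\sigma_j=0$, which forces the pair to be $(1,1)$. Hence the combination contains some $A_i$ and some $B_k$ with $k<i$. By symmetry, assume that the third point, if there is one, is not a $B$. Then $\beta_k=1$.

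Suppose the third point is absent or is an input. Then $\alpha_i=1$, and

$$U-A_i-B_k=\sum_{j>i}S_j+\sum_{j<k}\gamma_jS_j$$

has at most one term. So $(m-i)+k\le1$, which gives the three listed sets.

Suppose it is an $A$. Since $U-B_k=A_m+\sum_{j<k}\gamma_jS_j$, the coefficient of $S_m$ shows that one of the two $A$'s is $A_m$, with coefficient 1. So $\sum_{j<k}\gamma_jS_j$ is a multiple of the other, and has equal coefficients at $S_0$ and $S_1$. This forces $k=0$.

(b) Consider a linear relation with nonzero coefficients on at most three points. If it involves $U$, part (a) shows that the points form a line. Assume it does not.

Suppose it involves no $B$. The forms $A_0,\dots,A_m$ are independent and $S_j=A_j-A_{j-1}$. These points thus represent the edges of a fan graph, whose cycles of length at most three are exactly the lines. The case with no $A$ is symmetric.

Suppose it involves exactly one $A$ and one $B$. Each of $S_0,S_1,S_{m-1},S_m$ occurs in one of these two forms, and at most one of the four can cancel, as the $\gamma_j$ are distinct. A single input cannot cancel the rest.

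Finally, suppose $B_k$ is a combination of two $A$'s. One of them must be $A_m$, so the coefficients of the combination take at most two values. But $S_{m-2},S_{m-1},S_m$ have three distinct coefficients in $B_k$. The case of two $B$'s is symmetric. ∎

**Lemma 5.** *Order the points so that different lines have different last points. If a set of at most three points spans $U$, then its last point is among the last three of the order and is the last point of a line.*

*Proof.* Each point lies on at most one line that contains no later point. The last point therefore lies on only one line, so it is $U$. The point before it lies on at most one line avoiding $U$, so it is $A_m$ or $B_0$. By symmetry let it be $A_m$. In the same way, the point before that is $A_{m-1}$, $S_m$ or $B_0$. Each of these three final points is the last point of a line. By Lemma 4(a), every set in the statement contains one of them. ∎

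### 5.2 The extension

Fix $X$ and $\Pi$, and assume that $X$ is binary unless $\mathcal X=\Pi\cup\{X\}$. For every $V\in\mathcal X\setminus\{X\}$ we append a column $W_V$ with $r_V+D$ states and a circuit $\mathcal C_V$ with output $U_V$.

If $V\in\Pi$, the shift is $\xi=0$. Otherwise $\xi\in\{0,1\}$ is the value of $X$ in the row, and we call the inner lines of $\mathcal C_V$ *twisted*.

Partition $\mathbb F_q$ into nearly equal classes, one for each state of $W_V$. Each class has at least $q/(2a+2D)$ elements. Independently for each row and each $V$, draw the new entries as follows.

1. Obtain $W_V$ from $V$ by splitting one most frequent value of $V$ uniformly at random into $D+1$ values.
2. Draw $U_V$ uniformly from the class of $W_V$.
3. Draw the inputs uniformly among those that produce the output $U_V$, and compute the gates.

Thus $U_V$ determines $W_V$, which determines $V$.

Under uniform inputs, a set $R$ of points that does not span the output is independent of it. Hence in each row such a set is independent of $(U_V,W_V)$, and its law depends on the row only through $\xi$. If $R$ is also linearly independent, it is uniform.

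Call the points of circuits *large* columns, and the other columns *small*. A set $P$ of columns is *admissible* if $r_P<N$. It then has at most $\log_2N$ columns, at most three of them large. We say that $P$ spans $U_V$ if $P\cap\mathcal C_V$ does.

An admissible set is *tame* if it contains no twisted line and spans no $U_Z$ with $Z\notin\Pi$. Its *projection* $P^\downarrow$ consists of the original variables $V$ such that $P$ contains $V$, contains $W_V$, or spans $U_V$.

**Lemma 6.** *The new columns can be chosen so that the following hold for all admissible $P$.*

(a) *If $P$ is tame and $V\in\mathcal X\setminus P^\downarrow$, then*

$$c(V|P)\ge c(V|P^\downarrow)+\tfrac{\lambda}{10}\,(r_P-r_{P^\downarrow}).$$

*Here $r_P>r_{P^\downarrow}$ unless $P=P^\downarrow$.*

(b) *If $W_V\notin P$ and $P$ does not span $U_V$, then $c(W_V|P)\ge c(V|P)+N/(2a)$. We allow $V\in P$, with the same formula for $c(V|P)$.*

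(c) *Let $T\in\mathcal C_V\setminus P$ and $R=P\cap\mathcal C_V$, with $R\cup\{T\}$ linearly independent. Call $(T,P)$ exceptional if $R\cup\{T\}$ spans $U_V$ and $R$ does not. In that case $c(T|P)\ge N\ln q-N\ln(2a+2D)$. Otherwise $c(T|P)\ge c(T|\varnothing)\ge N\ln q$.*

*Proof.* We use a theorem of Agrawal [15]. If $\hat p$ is the empirical distribution of $s$ independent draws from a distribution $p$ on $k$ symbols, then

$$\mathbb E\,e^{\theta s\,\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(k-1)}\qquad(0\le\theta<1).$$

Call a sum $G$ of independent terms $s\,\mathrm{KL}(\hat p\|p)$ a *deviation of order $\nu$* if the numbers $k-1$ add up to at most $\nu$. Then

$$\Pr(G\ge x)\le(1-\theta)^{-\nu}e^{-\theta x}.\tag{1}$$

Taking $\theta=\frac12$ shows that $G\le2\nu+\ln^3N$ except with probability $e^{-(\ln^3N)/2}$. There are only $e^{O(\ln^2N)}$ pairs of a column and an admissible set. So with probability $1-o(1)$ this bound holds for all the deviations used in (b) and (c).

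(a) Put $\Delta=r_P-r_{P^\downarrow}$ and assume that $P$ contains a new column. Because $P$ is tame, its points in any circuit with twisted lines are uniform whatever the value of $X$, by Lemma 4(b). Hence the law $K_p$ of $P$ in a row depends only on the value $p$ of $P^\downarrow$ there. Also $P$ determines $P^\downarrow$, so these laws have disjoint supports.

Group the rows by the values $(v,p)$ of $(V,P^\downarrow)$, which are not random. Let $N_{v,p}$ be the size of a group and $\hat K_{v,p}$ the empirical law of $P$ in it. Then

$$N\,\mathrm H(V|P^\downarrow)-N\,\mathrm H(V|P)=N\,\mathrm I(V;P|P^\downarrow)\le\sum_{v,p}N_{v,p}\,\mathrm{KL}(\hat K_{v,p}\|K_p).$$

The right side is a deviation of order $a\Delta$. The two penalties differ by at least $\lambda\Delta$, so the claim can fail only if this deviation exceeds $0.9\lambda\Delta$. By (1) with $\theta=0.99$, that has probability at most $N^{-0.44\Delta}$.

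If $P$ has a large column, then $r_{P^\downarrow}\le r_P\,a/q$, so $\Delta\ge q/2$. The total failure probability for such sets is $o(1)$.

Otherwise $P$ consists of $j\ge1$ small columns, among them some $W_Y$. Then $\Delta\ge D\,r_{P\setminus\{W_Y\}}\ge D2^{j-1}$. There are at most $n(2n)^j\le(2n)^{2^j}$ such pairs $(V,P)$. Their total failure probability is at most

$$\sum_{j\ge1}\bigl(2nN^{-0.22D}\bigr)^{2^j}=o(1).$$

(b) We have $c(W_V|P)-c(V|P)=N\,\mathrm H(W_V|P\cup\{V\})+\lambda Dr_P$. Condition on the columns of $P$. In the at least $N/a$ rows where $V$ takes its split value, $W_V$ is still uniform on $D+1$ values. So the entropy term is at least $(N/a)\ln2-G$, for a deviation $G$ of order $Dr_P$. The claim follows.

(c) If $(T,P)$ is not exceptional, then $T$ is not spanned by $R\cup\{U_V\}$, so it is uniform given the columns of $P$. Therefore

$$c(T|P)=N\ln q-G+\lambda(q-1)r_P,$$

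with $G$ of order $(q-1)r_P$. The same holds with $\varnothing$ in place of $P$, which gives $c(T|\varnothing)\ge N\ln q$. For $r_P\ge2$ it gives $c(T|P)\ge N\ln q+\lambda(q-1)\ge c(T|\varnothing)$.

If $(T,P)$ is exceptional, condition on $P\cup\{W_V,X\}$. Then $U_V$ is uniform on its class, and $T$ is an invertible affine function of $U_V$ determined by the conditioning values. Hence

$$N\,\mathrm H(T|P)\ge N\,\mathrm H(T|P\cup\{W_V,X\})\ge N\ln\frac{q}{2a+2D}-G,$$

with $G$ of order $O(qr_P)$. The penalty $\lambda(q-1)r_P$ exceeds $G$. ∎

### 5.3 Forcing a parent set

We use the refund $\rho_D(V)=\lambda(r_V-1)(r_V+D)$, which equals $c(V|W_V)$. For a binary variable, $\rho_1(V)=3\lambda$.

**Theorem 2.** *For all $a,D$ there is $N_0$ such that the following holds. Let $N\ge N_0$ and $n\le N^{D/5}$, and let all variables have at most $a$ states. Suppose that:*

(A) *$c(V|P)\ge\rho_D(V)$ for all $V\in\mathcal X\setminus\{X\}$ and $P\subseteq\mathcal X\setminus\{V\}$;*

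(B) *either $\mathcal X=\Pi\cup\{X\}$, or $X$ is binary and $\mathrm H(X|P)\ge N^{-1/5}$ for all $P\subseteq\mathcal X\setminus\{X\}$ with $r_P\le2$;*

(C) *every detour for $(X,\Pi)$ has price greater than $c(X|\Pi)$ with the refunds $\rho_D$.*

*Then there is an extension by at most $6nN^{1/4}$ columns, each with at most $2N^{1/4}$ states, in which every optimal DAG gives $X$ the parent set $\Pi$.*

*Proof.* Take the extension of Lemma 6.

**Step 1: a reference network.** Let $\tau=\lambda(q-1)q^2$. For a line $\ell$, put $\tau_\ell=2\tau$ if it is twisted and $\tau_\ell=\tau$ otherwise.

A *standard structure* on a circuit is obtained from an order in which different lines have different last points. The last point of each line gets the other two as parents, together with $X$ if the line is twisted. It then costs $\tau_\ell$. The remaining $m+1$ points get no parents. The order of evaluation of the circuit gives one such structure. Let $\kappa_V$ be the least cost of a standard structure on $\mathcal C_V$, so that

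$$\kappa_V\le(m+1)(N\ln q+\lambda q)+\sum_\ell\tau_\ell .$$

The reference network uses these cheapest structures, the arcs $U_V\to W_V\to V$, and the parent set $\Pi$ for $X$. It is acyclic: place first the members of $\Pi$ with their new columns, then $X$, then everything else.

Now take any optimal DAG, with parent sets $\mathrm{pa}(\cdot)$, and fix a topological order. Define its *excesses* by

$$
\begin{aligned}
e(X)&=c(X|\mathrm{pa}(X)),\\
e(V)&=c(V|\mathrm{pa}(V))-\rho_D(V),\\
e(W_V)&=c(W_V|\mathrm{pa}(W_V))-\lambda(r_V+D-1)q,\\
e(\mathcal C_V)&=\sum_{T\in\mathcal C_V}c(T|\mathrm{pa}(T))-\kappa_V ,
\end{aligned}
$$

for $V\ne X$. Comparison with the reference network, followed by (C), gives

$$e(X)+\sum_{V\neq X}\bigl(e(V)+e(W_V)+e(\mathcal C_V)\bigr)\le c(X|\Pi)\le c(X|\varnothing)=O(N).\tag{2}$$

No node $F$ of an optimal DAG does worse than it would with no parents. So

$$\lambda(r_F-1)(r_{\mathrm{pa}(F)}-1)\le N\ln r_F .$$

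It follows that all parent sets are admissible. Since $\lambda(q-1)(q^3-1)>N\ln q$, a large column has at most two large parents.

**Step 2: small columns have nonnegative excess.** Let $V\ne X$. If $\mathrm{pa}(V)$ contains $W_V$ or a large column, the penalty alone is at least $\rho_D(V)$. Otherwise $\mathrm{pa}(V)$ is tame and its projection omits $V$, so Lemma 6(a) and (A) give $e(V)\ge0$.

If $W_V$ has a large parent, the penalty gives $e(W_V)\ge0$. Otherwise Lemma 6(b) does.

**Step 3: the circuits are followed towards their outputs.** Say that a point $T$ *uses* a line $\ell\ni T$ if the other two points of $\ell$ are parents of $T$. Then $T$ is the last point of $\ell$ and uses no other line. Write $\mathrm{pa}(T)=R\cup Q$, where $R=\ell\setminus\{T\}$ and $Q$ consists of small columns. Put $e(\ell)=c(T|\mathrm{pa}(T))-\tau_\ell$.

If $\ell$ is not twisted, the penalty gives $e(\ell)\ge0$. If it is twisted, then $T$ and $X$ determine each other given $R$, so

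$$e(\ell)=N\,\mathrm H(X|R\cup Q)+(r_Q-2)\tau .\tag{3}$$

This is nonnegative when $X\in Q$. We claim that it is at least $\tau$ when $X\notin Q$. That is clear if $r_Q\ge3$. Otherwise $Q$ is empty or is one binary original variable. By Lemma 4(a), $R\cup Q$ is tame with projection $Q$. Lemma 6(a) and (B) then give

$$N\,\mathrm H(X|R\cup Q)\ge N^{4/5}-2\lambda q^2\ge2\tau,$$

which proves the claim.

By Lemma 4(b), Lemma 6(c) applies to every point that uses no line. Only $U_V$ and the six points named in Lemma 4(a) can be exceptional. If $u\ge1$ lines of $\mathcal C_V$ are unused, then $m+1+u$ points use no line, and

$$e(\mathcal C_V)\ge u(N\ln q-2\tau)-7N\ln(2a+2D)-(m+1)\lambda q\ge\tfrac12N\ln q .$$

If all lines are used, then different lines have different last points. By Lemma 5, a point that uses no line is then not exceptional, so it costs at least as much as with no parents. Comparison with the standard structure of the same order gives

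$$e(\mathcal C_V)\ge\sum_\ell e(\ell)\ge0 .$$

All excesses are therefore nonnegative, and (2) shows that every line of every circuit is used.

Moreover, for $Z\notin\Pi\cup\{X\}$, no set of at most three points preceding $X$ spans $U_Z$. Otherwise, by Lemma 5, at most two points of $\mathcal C_Z$ would follow $X$. At least $2m-2$ twisted lines would then be used by points preceding $X$. This would give $e(\mathcal C_Z)\ge(2m-2)\tau\ge\lambda N$, contrary to (2).

**Step 4: reading off a detour.** Let $F$ be the first small column that either is $X$ or has a whole twisted line among its parents. By Step 3, every small column before $F$ has a tame parent set.

Call $Z\in\mathcal X\setminus(\Pi\cup\{X\})$ a helper if $Z$ or $W_Z$ precedes $F$, and let $F_Z$ be the earlier of the two. List the helpers in the order of the $F_Z$. The set $P_Z=\mathrm{pa}(F_Z)^\downarrow$ consists of members of $\Pi$ and earlier helpers, and

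$$0\le c(Z|P_Z)-\rho_D(Z)\le e(F_Z).$$

The first inequality is (A). The second is Lemma 6(a) if $F_Z=Z$, and follows from Lemma 6(b) and 6(a) if $F_Z=W_Z$. Hence, by (C), every set $\Pi'$ of helpers and members of $\Pi$ satisfies

$$c(X|\Pi')+\sum_Ze(F_Z)\ge c(X|\Pi),\quad\text{strictly if }\Pi'\ne\Pi .\tag{4}$$

Suppose that $\mathrm{pa}(F)$ contains a twisted line $\ell$. Then the penalty gives $e(F)\ge\lambda q^3-O(\lambda q)$. The point that uses $\ell$ precedes $F$. Write its parent set as $R\cup Q$, as in Step 3. This set is tame, and its projection $Q^\downarrow$ consists of helpers and members of $\Pi$. By (3),

$$e(\ell)+\lambda q^3-c(X|R\cup Q)=(r_Q-1)(\tau-\lambda q^2)\ge0 .$$

Lemma 6(a) now gives

$$e(\ell)+e(F)\ge c(X|Q^\downarrow)+\tfrac\lambda{10}(q^2-1)-O(\lambda q)>c(X|Q^\downarrow).$$

Together with (4), this contradicts (2).

So $F=X$, and $P=\mathrm{pa}(X)$ is tame. By (2) and Lemma 6(a),

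$$c(X|\Pi)\ge c(X|P^\downarrow)+\tfrac\lambda{10}(r_P-r_{P^\downarrow})+\sum_Ze(F_Z).$$

In view of (4), this is possible only if $P=P^\downarrow=\Pi$. ∎

Condition (C) requires no margin: any positive advantage of $\Pi$ over its detours is enough. This is what makes the following consequences exact. We begin with rules that read only the child and its parents, as Lemma 2 does.

**Corollary 1.** *Let $\mathcal X=\Pi\cup\{X\}$, with at most $a$ states per variable, and let $N$ be sufficiently large in terms of $a$. Suppose that $c(Y|P)\ge\lambda(r_Y^2-1)$ for all $Y\in\Pi$ and $P\subseteq\mathcal X\setminus\{Y\}$. Then $\Pi$ is dispensable if and only if it is dominated. For binary variables it suffices to assume that $N\,\mathrm H(Y|X)\ge\frac12\ln N$ for each $Y\in\Pi$.*

*Proof.* One direction is Lemma 1. For the other, let $\Pi\in L_X$. Then $c(X|\Pi)\le c(X|\varnothing)$, so $n=O(\log N)$. There are no possible helpers, so (C) says just that $\Pi$ is undominated. Apply Theorem 2 with $D=1$.

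In the binary case, (A) needs checking only for $|P|\le1$. The case $P=\{X\}$ is the assumption. The case $P=\{Y'\}\subseteq\Pi$ follows from Lemma 2, which gives $N\,\mathrm H(Y|\Pi\setminus\{Y\})>\lambda$. Finally $Y$ is not constant, so $N\,\mathrm H(Y)\ge2\lambda$, which settles $P=\varnothing$. ∎

The hypothesis can fail only if a parent is determined, up to $O(\log N)$ nats over the whole data set, by columns with no more joint states than its own. Some such hypothesis is needed. If $Y$ is a copy of $X$, exchanging their names shows that $\{Y\}$ is dispensable.

For binary variables the refunds in Theorems 1 and 2 coincide when $D=1$. This gives a characterization.

**Theorem 3.** *Let $N$ be sufficiently large. Let $\mathcal X$ consist of $n\le N^{1/5}$ binary variables with $\mathrm H(V|V')\ge N^{-1/5}$ for all distinct $V,V'$. Then $\Pi$ is dispensable for $X$ if and only if some detour satisfies*

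$$c(X|\Pi')+\sum_{j=1}^t\Bigl(c(Z_j|P_j)-\tfrac32\ln N\Bigr)\le c(X|\Pi).$$

*Proof.* No variable is a copy of another. A value occurring fewer than $\sqrt N$ times would give $N\,\mathrm H(V)\le\sqrt N\ln(eN)<N^{4/5}$. So all variables are regular, and Theorem 1 shows that the condition is sufficient.

If no detour satisfies it, apply Theorem 2 with $a=2$ and $D=1$. Condition (A) is Lemma 3, and (B) and (C) hold by assumption. ∎

For polynomially many binary columns that satisfy the same entropy condition, Theorem 2 applies with a larger constant $D$. Its refund then exceeds the safe one by $(D-1)\lambda=O(\log N)$ per helper. The next result shows that detours rarely matter if no variable is nearly determined by a few others.

**Corollary 2.** *Fix $k\geq1$. Let $\mathcal X$ consist of $n\le N^k$ binary variables, with $N$ sufficiently large in terms of $k$. Suppose that $\mu=\min_{V,P}c(V|P)$, taken over $P\subseteq\mathcal X\setminus\{V\}$, is at least $2N^{4/5}$. Then every $\Pi\in L_X$ with $\lambda2^{|\Pi|}\le\mu/4$ is indispensable.*

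*Proof.* Take $D=\lceil5k\rceil$. Conditions (A) and (B) follow from the bound on $\mu$.

Suppose that a detour has price at most $c(X|\Pi)\le N$. It has $t\ge1$ helpers, since $\Pi\in L_X$. Each adds at least $\mu/2$ to the price, so $t\le N^{1/5}$. By the chain rule,

$$\mathrm H(X|\Pi')+\sum_j\mathrm H(Z_j|P_j)\ge\mathrm H(X,Z_1,\dots,Z_t|\Pi)\ge\mathrm H(X|\Pi)+\mathrm H(Z_1|\Pi\cup\{X\}).$$

Here $N\,\mathrm H(X|\Pi)\ge c(X|\Pi)-\mu/4$ and $N\,\mathrm H(Z_1|\Pi\cup\{X\})\ge\mu/2$. The price is therefore at least

$$c(X|\Pi)+\mu/4-(D+2)\lambda N^{1/5}>c(X|\Pi),$$

a contradiction. So (C) holds. ∎

Every member of $L_X$ satisfies $\lambda2^{|\Pi|}\le N$. So if $\mu\ge\varepsilon N$ for a fixed $\varepsilon>0$, Corollary 2 covers all sizes allowed by this bound except the largest $\lceil\log_2(4/\varepsilon)\rceil$.

## 6 Examples

We illustrate the new rule on two constructed data sets. We have not run experiments on real data.

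In the first, $N=800$ and each configuration of the binary variables $Y_1,Y_2,Y_3$ occurs 100 times. Let $Z=Y_1\vee Y_2$. Let $X=Z\oplus Y_3$, flipped in 10 of the rows of each configuration. Table 1 shows that $\Pi=\{Y_1,Y_2,Y_3\}$ beats all its subsets by a wide margin, so no rule based on domination can remove it. Subsets without $Y_3$ are no better than $\varnothing$. The detour through $Z$ is cheaper than $\Pi$, so $\Pi$ is in no optimal network, whatever other columns the data set has.

| Choice for $X$ | Entropy terms | Penalties less refund | Total |
|---|---|---|---|
| $\varnothing$ | 554.5 | $\lambda$ | 557.9 |
| $\{Y_3\}$ | 488.7 | $2\lambda$ | 495.4 |
| $\{Y_1,Y_3\}$ or $\{Y_2,Y_3\}$ | 407.3 | $4\lambda$ | 420.7 |
| $\{Y_1,Y_2,Y_3\}$ | 260.1 | $8\lambda$ | 286.8 |
| Detour $\{Y_1,Y_2\}\to Z$, $\{Z,Y_3\}\to X$ | 260.1 | $5\lambda$ | 276.8 |

*Table 1: An undominated parent set that Theorem 1 discards ($\lambda\approx3.342$).*

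The second example shows that the gain can be large. Take as variables the $n=2^d-1$ nonzero linear forms on $\mathbb F_2^d$. Let every vector occur equally often among $N=2^{5d}$ rows.

A set of variables either spans $X$, and then determines it, or is independent of $X$. So $L_X$ consists of $\varnothing$ and the linearly independent sets of at least two forms that sum to $X$. There are at least $2^{d^2}/(4\,d!)$ unordered bases, and by symmetry a fraction $1/n$ of them sum to $X$. Hence

$$|L_X|\ge n^{(1-o(1))\log_2n}.$$

Given a member of $L_X$ of size $s\ge3$, take the sum of two of its elements as a helper and use it in their place. The price is $\lambda2^{s-1}+\lambda<\lambda2^s$. Theorem 1 thus leaves only $\varnothing$ and the $(n-1)/2$ pairs that sum to $X$.

For large $d$, Theorem 3 shows that none of these $(n+1)/2$ sets is dispensable. All costs in this data set are at least $4\lambda$, so a detour with a helper has price at least $5\lambda$, while a pair costs $4\lambda$. In a detour for $\varnothing$, the first two nodes have at most one parent each. Its price is then at least $2N\ln2-4\lambda>c(X|\varnothing)$.

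## 7 Conclusions

We have determined, for large samples and columns that are not nearly duplicated, what a BIC pruning rule can discard without knowing the rest of the data. From the child and its parents alone, it can discard exactly the dominated sets. From up to $N^{1/5}$ binary columns, it can discard exactly the sets that admit a detour of no greater price. This gives a precise form to the expectation in [4] that further rules exist only in special situations, and it identifies those situations.

The results concern which sets may be discarded, and leave room for faster tests of domination. Theorem 1 holds for every sample size, but the threshold $N_0$ in our proof of Theorem 2 is far beyond practical sizes. The appended columns also have about $N^{1/4}$ states. We do not know what can be discarded if the unread columns are promised to be binary, nor whether Theorem 3 remains exact when $n$ is comparable to $N$.
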